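\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cost{\mathcal{J}}

\begin{document}

\title{Minimax tracking of an unknown trajectory with a multi-rotor UAV: The value of communicating a planned route}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately a multi-rotor can follow a ground vehicle whose route it does not know. The $k$-th derivative of the route is bounded in mean square. The multi-rotor knows its own state and measures the position of the ground vehicle in white Gaussian noise of intensity $N$. The ground vehicle knows its route ahead of time but does not observe the multi-rotor. It may transmit at an average rate $R$, and it may leave its route at a quadratic cost with weight $\kappa$. For unbounded thrust and torque, we determine the exact minimax long-run cost for all values of these parameters. If the ground vehicle keeps to its route, the optimal mean-square error is
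\[
2N\big[(R_0^{2k+1}+R^{2k+1})^{1/(2k+1)}-R\big]
\]
with an explicit rate $R_0$. Without a link, the problem is a continuous-time relative of Witsenhausen's counterexample, and linear adjustments of the route approach the optimum if and only if $\kappa\ge1$. For $k\ge6$, strictly feasible routes, and fixed $R/R_0>0$, the same cost is asymptotically optimal as $N\to0$ with bounded, lagging rotors.
\end{abstract}

\section{Introduction}
Consider a delivery van that serves as a moving base for multi-rotors. Before each landing, a multi-rotor has to follow the van closely. Boss, Srivastava, and Khalil \cite{boss} pointed out that the two vehicles may be unable to communicate, and designed an extended high-gain observer that infers the motion of the van from its measured position.

With noisy measurements, which \cite{boss} treats only in simulation, this inference has limited accuracy. An operator then wants to know how much accuracy the missing link costs and how much a slow link would restore. It is also natural to ask whether the van can help without a radio, by driving in a way that is easier to predict.

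Recent landing systems use adaptive filtering \cite{izadi} or a cooperating platform \cite{zhao}. The trade-off between data rate and control cost has been studied for known linear stochastic models \cite{kostina}, also with a sensor at the controller \cite{sabag}, and has been applied to drones \cite{li}. These works characterize directed information, which bounds the rate of an actual code from below. Coding for a decoder with causal side information is treated in \cite{weg} for memoryless sources. In contrast, we use no statistical model of the route and find the optimum over actual codes.

Our starting point is the relation between causal estimation and information \cite{duncan,weissman}; see \cite{wan} for its use in control. Two limits of our problem are essentially known. With no help from the ground vehicle, minimax filtering reduces to a channel capacity \cite{no}. With no sensor, the problem is one of covering Sobolev ellipsoids \cite{donoho,dumer}, and we borrow the band-by-band covering used there. Quantized estimation in \cite{zhu} is a different problem, since there the encoder holds the noisy data.

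Signaling through motion is the subject of Witsenhausen's counterexample \cite{wits}. Quantizing the state and shrinking the remainder is known to be within a constant factor of optimal in its vector version \cite{grover}, and our ground vehicle uses the same idea. Causal decoders in discrete time are studied in \cite{letreust}. We do not solve these discrete-time problems. Our lower bound rests on an inequality that joins the Gaussian information bottleneck \cite{chechik} with Gaussian state masking \cite{merhav}. Its proof pairs Fisher information with estimation error, as in \cite{ekrem}.

We assume that the ground vehicle knows its route in advance and does not observe the multi-rotor, and that the multi-rotor knows its own state. Our contributions are the following:
\begin{itemize}
\item For unbounded thrust and torque, we find the exact minimax cost at every link rate, noise intensity, and price of leaving the route (Theorem \ref{thm:value}). It has a closed form when the route is kept (Corollary \ref{cor:closed}).
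\item In the same model with no link, we find the exact price below which every linear adjustment of the route is suboptimal (Theorem \ref{thm:linear}).
\item For sufficiently smooth, strictly feasible routes and a link rate proportional to $R_0$, we show that rotor limits and lag do not change the cost to leading order in small noise (Theorem \ref{thm:rotors}).
\item With no help from the ground vehicle and $k\ge4$, we show that a tuned high-gain observer estimates the route to within one percent of the minimax error (Section \ref{sec:example}).
\end{itemize}

Section \ref{sec:dynamics} sets up the model and Section \ref{sec:design} gives the design. Section \ref{sec:analysis} proves its optimality, Section \ref{sec:example} gives examples, and Section \ref{sec:conclusion} concludes. The published results that we use are stated in the Appendix as (F1)--(F5).

\section{System Dynamics}\label{sec:dynamics}
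Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $H$, $h$, $I$, $D$ for entropy, differential entropy, mutual information, and relative entropy.

\subsection{Multi-rotor Dynamics}
As in \cite{boss}, the position $p$, attitude $\mathcal R\in SO(3)$, and angular velocity $\Omega$ satisfy
\begin{equation}\label{eq:uav}
\begin{gathered}
\ddot p=F+ge_z+\sigma,\qquad F=-\frac{u_f}{m}\mathcal Re_z,\\
\dot{\mathcal R}=\mathcal R[\Omega]_\times,\qquad J\dot\Omega+\Omega\times J\Omega=\tau .
\end{gathered}
\end{equation}
The vehicle starts in hover at the origin. Until Section \ref{sec:rotors}, its inputs are the thrust $u_f\ge0$ and the torque $\tau\in\real^3$, with no upper bounds.

\begin{assumption}[Disturbance and Own State]
The disturbance $\sigma$ is an unknown function of time that vanishes for $t\le0$ and has a known bound. The multi-rotor knows $m$ and $J$ and measures its own state exactly.
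\end{assumption}

\subsection{Reference System Dynamics}
The ground vehicle moves in a known subspace $\real^d\subseteq\real^3$, with $d=2$ on flat ground. Fix an integer $k\ge1$ and $A>0$.

\begin{assumption}[Routes]
The planned route belongs to the set $\mathcal X$ of all $x\in H^k_{\rm loc}(\real;\real^d)$ with $x(t)=0$ for $t\le0$ and
\begin{equation}\label{eq:class}
\int_0^t|x^{(k)}(s)|^2\,ds\le A^2t\qquad\text{for all }t\ge0 .
\end{equation}
\end{assumption}

The ground vehicle drives a path $q$, which is a function of the whole route $x$ and of nothing else.

\subsection{Measurements, Link, and Cost}
The multi-rotor measures
\begin{equation}\label{eq:meas}
dY=q\,dt+\sqrt N\,dW,
\end{equation}
where $N>0$ and $W$ is a standard Brownian motion in $\real^d$. It also receives messages. Their history $M_t$ up to time $t$ is a function of $x$, and takes finitely many values, say $K_t$, as $x$ ranges over $\mathcal X$. The link has rate at most $R$ if $\limsup_{t\to\infty}t^{-1}\log K_t\le R$.

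A \emph{scheme} consists of measurable maps $x\mapsto q$ and $x\mapsto M_t$ and a causal, possibly randomized, controller for the multi-rotor. For $\kappa\in(0,\infty]$, its cost is
\begin{equation}\label{eq:cost}
\cost=\limsup_{t\to\infty}\ \sup_{x,\sigma}\ \frac1t\,\E\int_0^t\!\big(|p-q|^2+\kappa|q-x|^2\big)\,ds .
\end{equation}
For $\kappa=\infty$ we require $q=x$ and set $1/\kappa=0$. Let $\cost^*$ be the infimum of $\cost$ over all schemes of rate at most $R$.

\section{Control Design}\label{sec:design}
The design has a gain parameter $\gamma>0$ and a cutoff frequency $b\ge0$. Define $f(v)=\log v-1+1/v$ and
\begin{equation}\label{eq:v}
v(\omega)=\max\Big\{1,\ \frac1{\gamma\max(\omega,b)^{2k}}-\frac1\kappa\Big\},
\end{equation}
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi(\gamma,b)={}&\gamma A^2+\frac{dN}\pi\int_0^\infty f(v(\omega))\,d\omega\\
&+2N\Big(\frac{dkb}\pi-R\Big).
\end{split}
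\end{equation}
The three terms account for the route, for the measurement noise, and for the part of a description of the route that is not transmitted. We will prove that $\cost^*$ equals
\begin{equation}\label{eq:V}
V=\min\big\{\Phi(\gamma,b):\ \gamma>0,\ b\ge\pi R/(dk)\big\}.
\end{equation}

By measuring length in units of $\sqrt N$, we take $N=1$ in the design and the proofs. Fix $\gamma$, $b$, a rate $R'\in[0,dkb/\pi]$, and a large integer $T$. Divide time into blocks of length $T$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and are uniform in the route.

\subsection{Route Encoding}
Let $H_0^k$ be the space of $H^k$ functions on a block whose derivatives of order less than $k$ vanish at both ends. There is an orthonormal basis $\varphi_1,\varphi_2,\dots\in H_0^k$ of $L^2$ such that $\|u^{(k)}\|^2=\sum_i\mu_i|u_i|^2$ for $u=\sum_iu_i\varphi_i\in H_0^k$. As shown in the Appendix,
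\begin{equation}\label{eq:eig}
\nu_i^{2k}\le\mu_i\le\nu_{i+k}^{2k},\qquad\nu_i=\pi i/T .
\end{equation}

Consider one block, with energy $E=\|x^{(k)}\|^2$. Let $x_H$ be the polynomial of degree less than $2k$ that matches $x,\dots,x^{(k-1)}$ at both ends. Let $\hat x_H$ be the polynomial obtained when these end values are rounded to multiples of $T^{-k}$. Then $\|x_H-\hat x_H\|^2=O(1/T)$. Integration by parts shows that $x_H^{(k)}$ is orthogonal to $(x-x_H)^{(k)}$, so
\[
x-x_H=\sum_i\theta_i\varphi_i,\qquad\sum_i\mu_i|\theta_i|^2\le E .
\]

Call the block \emph{heavy} if $E>T^2$, and \emph{light} otherwise. Put $b_*=b$ on light blocks and $b_*=\max\{b,\gamma^{-1/(2k)}\}$ on heavy ones. This distinction is needed only for Theorem \ref{thm:rotors}.

Split the indices into consecutive groups of size $G=\lceil\sqrt T\rceil$. A group $\mathcal G$ is \emph{coded} if its lowest frequency $\nu_{\mathcal G}$ is less than $b_*$. For such a group let $E_{\mathcal G}=\lceil\sum_{i\in\mathcal G}\mu_i|\theta_i|^2\rceil$. The vector $(\theta_i)_{i\in\mathcal G}$ lies in the ball of radius $E_{\mathcal G}^{1/2}\nu_{\mathcal G}^{-k}$. Cover this ball as in (F4) by balls of radius $E_{\mathcal G}^{1/2}b_*^{-k}$, and let $(\hat\theta_i)_{i\in\mathcal G}$ be the center of the first one containing the vector. Outside the coded groups put $\hat\theta_i=0$.

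Let $w_i=b_*$ in coded groups and $w_i=\nu_i$ elsewhere. There are $O(\sqrt T)$ coded groups, so the residual $y_i=\theta_i-\hat\theta_i$ satisfies
\begin{equation}\label{eq:residual}
\sum_iw_i^{2k}|y_i|^2\le E+O(\sqrt T).
\end{equation}
Given the integers $E_{\mathcal G}$, the number $K$ of possible codewords $\hat\theta$ satisfies
\begin{equation}\label{eq:count}
\begin{split}
\log K&\le dkG\sum_{\mathcal G\text{ coded}}\log\frac{b_*}{\nu_{\mathcal G}}+O(\sqrt T\log T)\\
&\le\frac{dkb_*}\pi T+o(T).
\end{split}
\end{equation}
Here the first group contributes $O(\sqrt T\log T)$, and the others form a lower Riemann sum for $\int_0^{b_*}\log(b_*/\omega)\,d\omega=b_*$.

At the start of the block, the ground vehicle sends a header consisting of $\lceil E\rceil$ and the $E_{\mathcal G}$, the rounded end values, and the index of $\hat\theta$. On a light block the index is sent only modulo $\lceil e^{R'T}\rceil$. The multi-rotor is left with a list $\mathcal L$ of candidates that contains $\hat\theta$, and
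\begin{equation}\label{eq:list}
\log|\mathcal L|\le(dkb/\pi-R')T+o(T).
\end{equation}

\subsection{Ground Vehicle Control}
Define
\[
v_i=\max\Big\{1,\frac1{\gamma w_i^{2k}}-\frac1\kappa\Big\},\qquad\alpha_i=\frac{v_i}{v_i+1/\kappa}.
\]
The ground vehicle drives
\begin{equation}\label{eq:q}
q=x_H+\sum_i(\hat\theta_i+\alpha_iy_i)\varphi_i .
\end{equation}
It thus moves part of the way toward the codeword, and $q=x$ when $\kappa=\infty$. Since $q-x\in H_0^k$ on each block, $q$ is of class $C^{k-1}$. The ground vehicle needs to know its route only one block ahead.

\subsection{Observer Design}
On each block, the observer models $q$ by the prior
\begin{equation}\label{eq:prior}
\hat x_H+\sum_i\big(\theta'_i+\sqrt{v_i-1}\,\Gamma_i\big)\varphi_i ,
\end{equation}
where $\theta'$ is uniform on $\mathcal L$ and the $\Gamma_i$ are independent standard Gaussian vectors. Only finitely many $v_i$ exceed one. The estimate $\hat q(t)$ is the posterior mean given the measurements in the block up to time $t$. It is the likelihood-weighted output of a bank of Kalman filters, one for each candidate. On a heavy block all $v_i=1$ and $|\mathcal L|=1$, so $\hat q$ is simply the decoded path. The prior is only a design device, and the true route is deterministic.

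\subsection{Output Feedback Control}
The estimate $\hat q$ has to be smoothed before it can be flown. Write $P_q$ and $\E_q$ for the law of $Y$ and the expectation when the path is $q$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $z$ be a bounded causal functional of $Y$ on a finite interval. There are causal functionals $z_\delta$, smooth in time, vanishing near the ends, and with each time derivative bounded by a constant, such that $\E_q\|z_\delta-z\|^2\to0$ as $\delta\to0$, uniformly over bounded sets of $q$ in $L^2$.
\end{lemma}
\begin{proof}
Extend $z$ by zero, convolve it with a smooth probability density supported in $[0,\delta]$, and multiply by a smooth cutoff equal to one at distance at least $\delta$ from the ends. Then $\|z_\delta-z\|$ is bounded and tends to zero on every sample path, so $\E_0\|z_\delta-z\|^4\to0$. The claim follows from the Cauchy--Schwarz inequality and $\E_0(dP_q/dP_0)^2=e^{\|q\|^2}$.
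\end{proof}

The cost of an estimate $\hat q$ means \eqref{eq:cost} with $\hat q$ in place of $p$.

\begin{lemma}[Flying an Estimate]\label{lem:fly}
Suppose that the paths $q$ are uniformly bounded on each bounded interval. For any estimate $\hat q$ that is causal in $Y$ and the messages, the multi-rotor \eqref{eq:uav} can achieve a cost that exceeds the cost of $\hat q$ by arbitrarily little.
\end{lemma}
\begin{proof}
Project $\hat q(t)$ onto a ball, of locally bounded radius, that contains all possible values of $q(t)$. This does not increase the error. Only finitely many message histories occur up to time $n+2$. Hence Lemma \ref{lem:smooth} gives a smooth approximation on $[n-1,n+1]$ with mean-square error at most $2^{-n}$ for all routes. Join these by a partition of unity to obtain a smooth causal reference $r$ whose cost is at most that of $\hat q$. We may take $r=0$ for $t\le1$.

Let $\phi$ be smooth and supported in $[1,2]$, with $\int\phi=1$ and $\int s\phi(s)\,ds=0$. For small $\delta>0$ let $\hat\sigma=\delta^{-1}\phi(\cdot/\delta)*\sigma$, which the multi-rotor can compute from its own past motion. The force
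\begin{equation}\label{eq:force}
F=\ddot r-ge_z-\hat\sigma
\end{equation}
gives $|p-r|\le C\delta^2$, by Taylor's formula applied to the double integral of $\sigma$.

To keep $F$ nonzero, identify the horizontal plane with $\mathbb C$ and add $\psi(t)e^{it}U$ to $r$. Here $\psi$ rises smoothly from $0$ to $1$ on $[0,\delta]$, and $U$ is independent of $W$ and uniform on the disk of radius $\delta$. For $t\le\delta$ the vertical force is $-g$. Afterward, the horizontal force vanishes only if $U$ lies on a smooth planar curve that does not depend on $U$. This has probability zero.

Finally, put $u_f=m|F|$ and $\mathbf n=-F/|F|$. The solution of $\dot{\mathcal R}=[\mathbf n\times\dot{\mathbf n}]_\times\mathcal R$ satisfies $\mathcal Re_z=\mathbf n$, and \eqref{eq:uav} gives the torque that produces it.
\end{proof}

\section{Performance Analysis}\label{sec:analysis}
We first describe the minimizer in \eqref{eq:V}. We then bound the cost of the design and show that no scheme does better.

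\subsection{Choice of Parameters}
For $v\ge1$ define
\[
\ell(v)=\Big(1-\frac1v\Big)\Big(1+\frac1{\kappa v}\Big),\quad Q(v)=\ell(v)\Big(v+\frac1\kappa\Big).
\]

\begin{lemma}[Optimality Conditions]\label{lem:kkt}
The minimum in \eqref{eq:V} is attained. At a minimizer,
\begin{equation}\label{eq:power}
\frac d\pi\int_0^\infty\ell(v(\omega))\,d\omega=\gamma A^2 .
\end{equation}
There is $\lambda\in[0,1]$ such that $(1-\lambda)(dkb/\pi-R)=0$ and $\ell(v(\omega))\le\lambda$ for all $\omega>0$, with equality for $\omega\le b$. If $\kappa\ge1$, then $b=\pi R/(dk)$. If $\kappa<1$, then $b>0$.
\end{lemma}
\begin{proof}
The function $\Phi$ is continuous. It tends to infinity as $\gamma\to\infty$, as $b\to\infty$, and as $\gamma\to0$ with $b$ bounded, so a minimizer exists. Since $(v+1/\kappa)f'(v)=\ell(v)$ and $\ell(1)=0$, the condition $\partial_\gamma\Phi=0$ is \eqref{eq:power}. For $b>0$ the same relation gives
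\[
\partial_b\Phi=\frac{2dk}\pi\big(1-\ell(v(b))\big).
\]
Moreover,
\begin{equation}\label{eq:ell}
1-\ell(v)=\frac1v\Big(1-\frac1\kappa+\frac1{\kappa v}\Big).
\end{equation}
Thus $\{\ell\le1\}$ is an interval starting at $v=1$, and $\ell$ increases on it. If $\kappa\ge1$, then $\partial_b\Phi>0$, so $b$ takes its least allowed value. If $\kappa<1$, then $\partial_b\Phi<0$ for small $b$, so $b>0$. Take $\lambda=\ell(v(b))$ if $b>0$, and $\lambda=1$ if $b=0$. The remaining claims follow from the first-order condition in $b$ and the monotonicity of $v(\omega)$.
\end{proof}

\subsection{Performance Under Output Feedback}
\begin{theorem}[Achievable Cost]\label{thm:upper}
For all $k\ge1$, $A,N>0$, $R\ge0$, and $\kappa\in(0,\infty]$, we have $\cost^*\le V$. For $R=0$ this bound is approached without sending any message.
\end{theorem}
\begin{proof}
We first count the message histories over $n$ blocks. By \eqref{eq:class}, the block energies sum to at most $A^2nT$. The headers therefore consist of $nO(\sqrt T)$ nonnegative integers with sum $nO(T)$, which leaves $\exp(nO(\sqrt T\log T))$ possibilities.

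Given $\lceil E\rceil$ and the rounded values at the left end of a block, Taylor's formula leaves at most $(CT^{2k}(1+\lceil E\rceil))^{dk}$ choices at the right end. By the inequality of arithmetic and geometric means, these contribute a factor $\exp(nO(\log T))$. There are at most $nA^2/T$ heavy blocks, each with $e^{O(T)}$ codewords. Each light block contributes a factor $\lceil e^{R'T}\rceil$. Hence the rate is at most $R'+o(1)$.

Now consider one block. Let $\bar P$ be the law of the measurements under the prior \eqref{eq:prior}, and let $\bar P_{\hat\theta}$ be the component belonging to the true codeword. By (F2) and $\bar P\ge\bar P_{\hat\theta}/|\mathcal L|$,
\[
\E\|\hat q-q\|^2=2D(P_q\|\bar P)\le2\log|\mathcal L|+2D(P_q\|\bar P_{\hat\theta}).
\]
The coefficients $\int\varphi_i\,dY$ are independent and Gaussian under both $P_q$ and $\bar P_{\hat\theta}$, with variances $1$ and $v_i$ per axis. If $c_i$ are the coefficients of $x_H-\hat x_H$, then
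\[
2D(P_q\|\bar P_{\hat\theta})=d\sum_if(v_i)+\sum_i\frac{|\alpha_iy_i+c_i|^2}{v_i}.
\]

We have $|\alpha_iy_i+c_i|^2\le(1+1/T)|\alpha_iy_i|^2+(1+T)|c_i|^2$ and $\sum_i|c_i|^2=O(1/T)$. Also $\|q-x\|^2=\sum_i(1-\alpha_i)^2|y_i|^2$, and
\[
\frac{\alpha_i^2}{v_i}+\kappa(1-\alpha_i)^2=\frac1{v_i+1/\kappa}\le\gamma w_i^{2k},
\]
where the second term on the left is absent for $\kappa=\infty$. Since $f(v(\omega))$ is nonincreasing, $\sum_if(v_i)\le(T/\pi)\int_0^\infty f(v(\omega))\,d\omega+O(\sqrt T)$. The error term comes from the last coded group. By \eqref{eq:residual} and \eqref{eq:list}, the block costs at most
\[
\Big(1+\frac1T\Big)\gamma E+T\Big[\frac d\pi\int_0^\infty\! f(v(\omega))\,d\omega+2\Big(\frac{dkb}\pi-R'\Big)+o(1)\Big].
\]
Summing over blocks, $\hat q$ has cost at most $\Phi(\gamma,b)+2(R-R')+o(1)$. If $R>0$, take a minimizer $(\gamma,b)$, then $R'<R$ close to $R$, and then $T$ large. Lemma \ref{lem:fly} completes this case.

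If $R=0$, take $R'=0$. The ground vehicle drives \eqref{eq:q} but sends nothing. Let $K'_n$ be the number of message histories that it could have produced in $n$ blocks. For each $n\ge1$ and each such history, fix a route producing it, and form the product over all blocks of the priors \eqref{eq:prior} for that route. Mix these products with weights $1/(n(n+1)K'_n)$, and let $\hat q$ be the posterior mean. On any finite horizon this prior is a finite Gaussian mixture, so (F2) applies. The cost over $n$ blocks exceeds the previous bound by at most $2\log(n(n+1)K'_n)$. In the long run this adds twice the rate, which is $o(1)$. Lemma \ref{lem:fly} applies again.
\end{proof}

\subsection{A Lower Bound for Every Scheme}
The next lemma limits what a message and a displacement can achieve together. In its application, $X$ and $X'$ are coefficients of the route and of the driven path.

\begin{lemma}[Message and Displacement]\label{lem:info}
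Let $X,X'$ be random vectors of equal dimension with finite second moments and with $h(X)$ finite. Let $M$ take finitely many values. Let $Z$ be standard Gaussian and independent of $(X,X',M)$, and put $\mathbf Y=X'+Z$. Let $\lambda\in[0,1]$ and $v_i>1$ satisfy $\ell(v_i)\le\lambda$. Suppose that $\E X_i^2\le Q(v_i)$ whenever $\ell(v_i)<\lambda$. Then
\begin{equation}\label{eq:info}
\begin{split}
&2I(X';\mathbf Y|M)+2\lambda H(M)+\kappa\E|X'-X|^2\\
&\quad\ge\sum_i\big[f(v_i)+\ell(v_i)\big]\\
&\qquad+\lambda\Big[2h(X)-\sum_i\log\big(2\pi eQ(v_i)\big)\Big].
\end{split}
\end{equation}
For $\kappa=\infty$, we assume $X'=X$ and omit the term with $\kappa$.
\end{lemma}
\begin{proof}
Let $\xi=X-\E[X|\mathbf Y,M]$ and $\zeta=X'-\E[X'|\mathbf Y,M]$, and write $I=I(X';\mathbf Y|M)$. Given $M$, the gradient of the log-density of $\mathbf Y$ is $-\E[Z|\mathbf Y,M]$. Since $Z-\E[Z|\mathbf Y,M]=-\zeta$, the $i$-th component of this gradient has second moment $1-\E\zeta_i^2$. From $I=h(\mathbf Y|M)-h(Z)$, (F3), and Jensen's inequality,
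\begin{equation}\label{eq:first}
2I\ge-\sum_i\log(1-\E\zeta_i^2).
\end{equation}
Data processing gives $I+H(M)\ge I(X;\mathbf Y,M)$. The Gaussian upper bound on $h(X|\mathbf Y,M)$ then gives
\begin{equation}\label{eq:second}
2I+2H(M)\ge2h(X)-\sum_i\log(2\pi e\,\E\xi_i^2).
\end{equation}

Add \eqref{eq:first} and \eqref{eq:second} with weights $1-\lambda$ and $\lambda$. Consider one coordinate, drop its index, and write $\ell=\ell(v)$ and $Q=Q(v)$. Apply $-\log u\ge1-u$ to $u=v(1-\E\zeta^2)$ and to $u=v\E\xi^2/Q$. This reduces \eqref{eq:info} to showing that
\begin{equation}\label{eq:goal}
\begin{split}
&1-(1-\lambda)v+(1-\lambda)v\,\E\zeta^2-\frac{\lambda v}Q\E\xi^2\\
&\qquad+\kappa\E(X'-X)^2\ \ge\ \frac{v-1}{\kappa v^2},
\end{split}
\end{equation}
because $f(v)+\ell=\log v+(v-1)/(\kappa v^2)$.

Put $\beta=1+1/(\kappa v)$, so that $\ell=\beta(v-1)/v$ and $Q=\beta^2(v-1)$. Define
\[
a=\beta(v-1),\qquad a'=\frac{v-1}{\kappa v},\qquad s=\frac{\lambda-\ell}Q\ge0 .
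\]
Since $\mathbf Y$ is observed, $\xi+a\zeta$ is the estimation error of $X-aZ$, and $\xi-\zeta+a'\zeta$ is the estimation error of $X-X'-a'Z$. Therefore
\begin{equation}\label{eq:two}
\begin{split}
s\,\E(\xi+a\zeta)^2&\le s(Q+a^2)=(\lambda-\ell)v,\\
\E(\xi-\zeta+a'\zeta)^2&\le\E(X'-X)^2+a'^2 .
\end{split}
\end{equation}
The first line uses $\E X^2\le Q$ only when $s>0$.

For finite $\kappa$, comparing coefficients verifies the identity
\begin{equation}\label{eq:square}
\begin{split}
&s(\xi+a\zeta)^2+\kappa(\xi-\zeta+a'\zeta)^2-\frac{\lambda v}Q\xi^2+(1-\lambda)v\zeta^2\\
&\qquad=(\kappa\beta-\lambda)(\xi/\beta-\zeta)^2 .
\end{split}
\end{equation}
By \eqref{eq:ell}, $\ell\le1$ implies $\kappa\beta=\kappa+1/v\ge1\ge\lambda$. Hence \eqref{eq:square} is nonnegative. For $\kappa=\infty$ we have $\xi=\zeta$, and the three terms on the left that do not contain $\kappa$ sum to zero. Taking expectations and using \eqref{eq:two}, we find in both cases that the left side of \eqref{eq:goal} is at least
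\[
1-v+\ell v-\frac{(v-1)^2}{\kappa v^2}=\frac{v-1}{\kappa v^2}.
\]
\end{proof}

\begin{theorem}[Exact Minimax Cost]\label{thm:value}
In the model of Section \ref{sec:dynamics}, with unbounded thrust and torque,
\[
\cost^*=V
\]
for all $k\ge1$, $A,N>0$, $R\ge0$, and $\kappa\in(0,\infty]$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:upper}, it remains to show that every scheme has $\cost\ge V$. Take $(\gamma,b,\lambda)$ from Lemma \ref{lem:kkt}. By \eqref{eq:power}, the set where $v(\omega)>1$ is a nonempty interval $(0,\omega_*)$, and $\omega_*>b$. On this interval write $v=v(\omega)$ and define
\[
S(\omega)=\frac{\ell(v)}{\gamma\omega^{2k}},\qquad L(\omega)=f(v)+\ell(v)+\lambda\log\frac{S(\omega)}{Q(v)}.
\]
By \eqref{eq:v}, $S/Q=\max(1,b/\omega)^{2k}$. Lemma \ref{lem:kkt} then gives
\begin{equation}\label{eq:integrals}
\frac d\pi\int_0^{\omega_*}\!\omega^{2k}S\,d\omega=A^2,\quad\frac d\pi\int_0^{\omega_*}\!L\,d\omega=V+2\lambda R .
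\end{equation}

Fix a compact interval $\mathcal B\subset(0,\omega_*)$. On one block, give the modes with $\nu_i\in\mathcal B$ independent centered Gaussian coefficients with variance $S(\nu_i)$ on each axis, and set the other modes to zero. By \eqref{eq:eig} and \eqref{eq:integrals}, the mean energy divided by $T$ tends to a limit less than $A^2$. The variance of the energy is $O(T)$. Hence the event $\mathcal E$ that the energy is at most $A^2T$ has probability $1-o(1)$.

Condition on $\mathcal E$. Given the other coefficients, this restricts each scalar coefficient to a symmetric interval, so its second moment is at most $S(\nu_i)$. By the Cauchy--Schwarz inequality, the second moment is also at least $(1-o(1))S(\nu_i)$, uniformly in $i$. The conditioned density is the Gaussian density divided by $\Pr(\mathcal E)$ on $\mathcal E$. Its entropy is therefore at least the Gaussian entropy minus $o(T)$.

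Let the route consist of an empty block, then $n$ independent conditioned blocks, and then zero. It always satisfies \eqref{eq:class}. Take $\sigma=0$, $t_n=(n+1)T$, and $M=M_{t_n}$. Let $X$, $X'$, and $\mathbf Y$ collect the coefficients of $x$, $q$, and $dY$ on the chosen modes of the $n$ random blocks. Then $\mathbf Y=X'+Z$ as in Lemma \ref{lem:info}, because $q$ and $M$ do not depend on $W$.

We may assume that $q$ has finite mean energy on $[0,t_n]$, since otherwise the cost is infinite. Given $M$ and the controller's random choices, $p$ is a causal functional of $Y$. By (F1), data processing, and Bessel's inequality, on $[0,t_n]$,
\[
\E\|p-q\|^2\ge2I(q;Y|M)\ge2I(X';\mathbf Y|M)
\]
and $\E\|q-x\|^2\ge\E|X'-X|^2$.

Apply Lemma \ref{lem:info}, assigning $v(\nu_i)$ to each coordinate of frequency $\nu_i$. Its moment hypothesis holds because $\ell(v(\nu_i))<\lambda$ forces $\nu_i>b$, where $S=Q$. We obtain
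\[
\begin{split}
&\E\|p-q\|^2+\kappa\E\|q-x\|^2+2\lambda\log K_{t_n}\\
&\qquad\ge n\Big[\frac{dT}\pi\int_{\mathcal B}L\,d\omega-o(T)\Big].
\end{split}
\]
The worst route costs at least as much as this average. Divide by $t_n$, let $n\to\infty$, then let $T\to\infty$, and finally let $\mathcal B$ increase to $(0,\omega_*)$. By \eqref{eq:integrals}, $\cost+2\lambda R\ge V+2\lambda R$.
\end{proof}

\begin{corollary}[Value of the Link]\label{cor:closed}
If $\kappa=\infty$ in Theorem \ref{thm:value}, then
\begin{equation}\label{eq:closed}
\cost^*=2N\Big[\big(R_0^{2k+1}+R^{2k+1}\big)^{\frac1{2k+1}}-R\Big],
\end{equation}
where
\begin{equation}\label{eq:R0}
R_0=\frac{dk}\pi\Big(\frac{(2k+1)\pi A^2}{2kdN}\Big)^{\frac1{2k+1}}.
\end{equation}
\end{corollary}
\begin{proof}
Here $b=\pi R/(dk)$, $\omega_*=\gamma^{-1/(2k)}$, and $\ell=1-1/v$. With $N=1$, \eqref{eq:power} reads
\[
\omega_*^{2k+1}-b^{2k+1}=\frac{(2k+1)\pi A^2}{2kd}.
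\]
Since $f+\ell=\log v$, we have $V=(d/\pi)\int_0^{\omega_*}\log v\,d\omega=2dk(\omega_*-b)/\pi$, which is \eqref{eq:closed}.
\end{proof}

For $R\ll R_0$, each nat per second removes about $2N$ of mean-square error. For $R\gg R_0$, the error is asymptotic to $A^2(dk/(\pi R))^{2k}$, and the sensor no longer matters.

\subsection{Cooperation Without a Link}
\begin{theorem}[Threshold for Linear Adjustments]\label{thm:linear}
In the model of Section \ref{sec:dynamics}, suppose that no message is sent. Let $\cost^*_{\rm lin}$ be the infimum of the cost over schemes in which $x\mapsto q$ is linear, possibly time-varying and noncausal, and the multi-rotor controller is arbitrary. Then $\cost^*_{\rm lin}=\cost^*$ if $\kappa\ge1$, and $\cost^*_{\rm lin}>\cost^*$ if $\kappa<1$.
\end{theorem}
\begin{proof}
If $\kappa\ge1$, then $b=0$ by Lemma \ref{lem:kkt}. The proof of Theorem \ref{thm:upper} remains valid when all blocks are treated as light. Then no group is coded, and \eqref{eq:q} is linear in $x$.

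If $\kappa<1$, then $b>0$ and $\lambda=1$. Use the random route from Theorem \ref{thm:value}. Now $X'=\mathsf AX$ for some matrix $\mathsf A$. Let $\Sigma$ be the diagonal covariance before conditioning, and let $\mathsf C=\mathrm{Id}+\mathsf A\Sigma\mathsf A^\top$. By sign symmetry $\E XX^\top$ is diagonal, so it dominates $(1-o(1))\Sigma$. Hence $\E\mathbf Y\mathbf Y^\top$ dominates $(1-o(1))\mathsf C$. By data processing, the relative entropy of $\mathbf Y$ with respect to $\mathcal N(0,\mathsf C)$ is at most $-n\log\Pr(\mathcal E)$. Expanding this relative entropy gives
\[
2I(X';\mathbf Y)\ge\log\det\mathsf C-n\,o(T).
\]

If $u_j$ are the singular values of $\mathsf A\Sigma^{1/2}$, then $\log\det\mathsf C=\sum_j\log(1+u_j^2)$. By (F5), with a suitable ordering,
\[
\E|X'-X|^2\ge(1-o(1))\sum_j\big(u_j-\Sigma_{jj}^{1/2}\big)^2 .
\]
Taking limits as before yields $\cost^*_{\rm lin}\ge(d/\pi)\int_0^{\omega_*}\Psi(S(\omega))\,d\omega$, where
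\[
\Psi(S)=\min_{u\ge0}\big[\log(1+u^2)+\kappa(u-\sqrt S)^2\big].
\]

Lemma \ref{lem:info}, applied to a scalar Gaussian $X$ of variance $S(\omega)$ and to $X'=uX/\sqrt{S(\omega)}$, shows that $\Psi(S(\omega))\ge L(\omega)$. By \eqref{eq:integrals}, it suffices to show that this inequality is strict for small $\omega$.

For $\omega<b$, the equation $\ell(v)=1$ gives $v=1/(1-\kappa)$ and $Q=1/(\kappa(1-\kappa))$. Thus
\[
L(\omega)-\log S(\omega)=1-\kappa+\log\kappa<0 .
\]
As $\omega\to0$ we have $S\to\infty$. The minimizer in $\Psi$ satisfies $\kappa(u-\sqrt S)^2\le\log(1+S)$, so $u/\sqrt S\to1$ and $\liminf(\Psi(S)-\log S)\ge0$. This proves the strict inequality.
\end{proof}

Thus, when leaving the route is cheaper than tracking error, a ground vehicle without a radio does better by steering toward a codeword than by any linear smoothing of its route.

\subsection{Performance With Rotor Limits and Lag}\label{sec:rotors}
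We now use the actuator model of \cite{boss} and bound its commands. The rotor speeds $\varpi_j$ start at their hover values and satisfy
\begin{equation}\label{eq:rotors}
\begin{gathered}
(u_f,\tau)=\mathsf M(\varpi_j^2)_j,\qquad\tau_m\dot\varpi_j=\varpi_j^{\rm des}-\varpi_j,\\
0\le\varpi_j^{\rm des}\le\varpi_{\max},
\end{gathered}
\end{equation}
where $\mathsf M$ has rank four. Call $(F,\dot F,\ddot F,F^{(3)})$ the \emph{jet} of a force profile. For $F_z<0$, the zero-yaw attitude with thrust axis $-F/|F|$ is a smooth function of $F$. With pseudo-inverse allocation, the squared rotor speeds are then smooth functions of $(F,\dot F,\ddot F)$. Where they are positive, the commands are continuous functions of the jet.

Let $\mathcal O$ be the open set of jets with $F_z<0$, positive squared speeds, and commands in $(0,\varpi_{\max})$. Any $C^3$ force profile that starts from hover and has its jet in $\mathcal O$ is produced exactly by these commands.

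\begin{assumption}[Strict Feasibility]\label{as:feasible}
A compact set $\mathcal K\subset\mathcal O$, with the hover jet in its interior, and a constant $B>A^2$ are fixed. We consider all pairs $(x,\sigma)$ with $x\in\mathcal X$ such that, at every time $t$, the jet of $\ddot x-ge_z-\sigma$ lies in $\mathcal K$, $\int_t^{t+1}|x^{(k)}|^2\le B$, and $|\sigma^{(j)}|\le B$ for $0\le j\le4$.
\end{assumption}

\begin{theorem}[Bounded Rotors]\label{thm:rotors}
Fix $k\ge6$, $A>0$, $\kappa\in(0,\infty]$, and $\varrho>0$. Let $R=\varrho R_0$, with $R_0$ as in \eqref{eq:R0}. Let $\cost^*_{\rm rot}$ be the optimal cost over the pairs in Assumption \ref{as:feasible} when \eqref{eq:rotors} must hold at all times. Then $\cost^*_{\rm rot}/V\to1$ as $N\to0$.
\end{theorem}
\begin{proof}
Put $\epsilon=N^{1/(2k+1)}$. The scaling $x(t)=\epsilon^k\tilde x(t/\epsilon)$ preserves $\mathcal X$ and turns the noise intensity into one. The scaled rate $\epsilon R$ does not depend on $N$. Costs, including $V$, are $\epsilon^{2k}$ times their scaled values. Fix a tolerance $\eta>0$ in the scaled problem.

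For the lower bound, the proof of Theorem \ref{thm:value} gives accuracy $\eta$ with a fixed $T$. It uses $\sigma=0$ and routes whose blocks lie in $H_0^k$ and have energy at most $A^2T$. In the original units, these routes satisfy $|x^{(j)}|\le C\epsilon^{k-j}$ for $j<k$, and $\int_t^{t+1}|x^{(k)}|^2\le A^2(1+2T\epsilon)$. They obey Assumption \ref{as:feasible} for small $\epsilon$. That proof uses only the causality of $p$, so it also applies under \eqref{eq:rotors}.

For the upper bound, fix the design of Section \ref{sec:design} with accuracy $\eta$ in the scaled problem. On heavy blocks put $r=\hat q$. On light blocks, $q-\hat x_H$ is bounded by a constant, and $\hat q-\hat x_H$ is one of finitely many functionals of $dY-\hat x_H\,dt$. Project it onto a ball that contains all values of $q-\hat x_H$, smooth it by Lemma \ref{lem:smooth}, and add $\hat x_H$ to obtain $r$. One choice of $\delta$ serves all light blocks and increases the cost by at most $\eta$.

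The reference $r$ is of class $C^{k-1}$ and vanishes for $t\le0$. A function $u\in H_0^k$ satisfies $|u^{(j)}|\le T^{k-j-1/2}\|u^{(k)}\|$ for $j<k$. Together with \eqref{eq:residual} and the derivative bounds in Lemma \ref{lem:smooth}, this gives
\[
|r^{(j)}-x^{(j)}|\le C(1+\sqrt E),\qquad j<k,
\]
on every block and for every noise path, with $C$ independent of $N$.

Assumption \ref{as:feasible} bounds the scaled block energy by $B/\epsilon$ once $T\epsilon\le1$. In the original units, therefore, $|r^{(j)}-x^{(j)}|\le C\epsilon^{k-j-1/2}$, which tends to zero for $j\le5$. Use the force \eqref{eq:force}, with $\epsilon^k$ as the time scale of the kernel in $\hat\sigma$. Then $\hat\sigma-\sigma$ and its first three derivatives tend to zero uniformly, and $|p-r|\le C\epsilon^{2k}$, which is negligible compared with $\epsilon^k$. For small $\epsilon$ the jet of $F$ stays in $\mathcal O$, so \eqref{eq:rotors} holds. Since $\eta$ is arbitrary, the theorem follows.
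\end{proof}

\section{Examples}\label{sec:example}
\subsection{The High-Gain Observer}
Let $R=0$ and $\kappa=\infty$, so that the ground vehicle gives no help, as in \cite{boss}. Consider a high-gain observer of order $k$ with small parameter $\epsilon$ and Butterworth poles. Its error transfer function $\mathsf S$ satisfies
\[
|\mathsf S(i\omega)|^2=\frac{(\epsilon\omega)^{2k}}{1+(\epsilon\omega)^{2k}} .
\]
The $L^2$ gain from $x^{(k)}$ to the error is $\epsilon^k$. The impulse response of $1-\mathsf S$ starts at $1/(\epsilon\sin\frac\pi{2k})$. Integrating $|1-\mathsf S|^2=2\,\mathrm{Re}(1-\mathsf S)-(1-|\mathsf S|^2)$ shows that the estimate has cost at most
\[
\epsilon^{2k}A^2+\frac{dN}\epsilon\,\frac{2k-1}{2k\sin\frac\pi{2k}} .
\]
On the other hand, $V$ is the minimum over $\epsilon$ of
\[
\Phi(\epsilon^{2k},0)=\epsilon^{2k}A^2+\frac{dN}\epsilon\,\frac{4k^2}{\pi(2k+1)} .
\]
With the best $\epsilon$, the observer exceeds the optimum by at most the factor
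\[
\Big[\Big(1-\frac1{4k^2}\Big)\frac{\pi/(2k)}{\sin(\pi/(2k))}\Big]^{\frac{2k}{2k+1}} .
\]
This factor is about $1.009$ for $k=4$, the order of the reference observer in \cite{boss}, and is smaller for larger $k$. For this class of routes, any substantial worst-case improvement must come from the ground vehicle or from a better sensor.

\subsection{A Slow Link}
Take $d=2$, $k=6$, $A=30\ \mathrm{m/s^6}$, $\kappa=\infty$, and $N=10^{-5}\ \mathrm{m^2s}$. This noise corresponds to errors of 2\,cm sampled at 40\,Hz. Then $R_0$ is about $23.5$ bit/s, and evaluating \eqref{eq:closed} gives the following errors.
\begin{center}
\begin{tabular}{lcccc}
\hline
$R/R_0$ & $0$ & $0.5$ & $1$ & $2$\\
$\sqrt{\cost^*}$ (mm) & $18.0$ & $12.8$ & $4.2$ & $0.08$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and Future Directions}\label{sec:conclusion}
We determined how much a multi-rotor gains when a ground vehicle that knows its own route communicates, adjusts its motion, or does both. The answer is exact for unbounded thrust and torque. Under Assumption \ref{as:feasible}, with $k\ge6$ and $R/R_0>0$ fixed, it is asymptotically exact in small noise for bounded, lagging rotors.

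Several questions remain. The lower bound also holds for a ground vehicle without preview, but we do not know the optimum in that case. Nor do we know the optimum when the ground vehicle can watch the multi-rotor. The observer bank may grow exponentially with the block length, so structured codes would be needed in practice. Finally, we have not treated errors in the multi-rotor's own state or attitude model, or the touchdown itself.

\section*{Appendix}
\textit{\textbf{Results Used in the Proofs:}}
In (F1) and (F2), $dY=q\,dt+dW$ on a finite interval.

(F1) \cite{duncan} If $q$ is independent of $W$ and $\E\|q\|^2<\infty$, then the least value of $\E\|\hat q-q\|^2$ over causal estimates is $2I(q;Y)$.

(F2) \cite{weissman} Let $\hat q$ be the causal posterior mean for a prior of finite mean energy, and let $\bar P$ be the law of $Y$ under that prior. For every fixed $q\in L^2$, $\E_q\|\hat q-q\|^2=2D(P_q\|\bar P)$.

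(F3) \cite{dembo} Let a random vector have finite second moments, a smooth positive density $\rho$, and finite $\mathsf J_i=\E(\partial_i\log\rho)^2$. Then its entropy is at least $\frac12\sum_i\log(2\pi e/\mathsf J_i)$. This is Stam's isoperimetric inequality after rescaling the coordinates.

(F4) \cite{rogers} There is an absolute constant $C$ such that, for $n\ge9$ and $a>1$, a ball of radius $a$ in $\real^n$ can be covered by at most $Cn^{5/2}a^n$ unit balls.

(F5) \cite{mirsky} The Frobenius distance between two matrices is at least the Euclidean distance between their decreasingly ordered singular values.

\textit{\textbf{Eigenvalues on a Block:}}
The basis $\varphi_i$ exists because $H_0^k$ is densely and compactly embedded in $L^2$. Consider the larger space of $H^k$ functions whose even derivatives of order less than $k$ vanish at both ends. On this space, the form $\|u^{(k)}\|^2$ is diagonalized by $\sin(\nu_it)$, with eigenvalues $\nu_i^{2k}$. The subspace $H_0^k$ has codimension $2\lfloor k/2\rfloor\le k$. The min-max principle gives \eqref{eq:eig}.

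\end{document}
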